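# Newton's method for polynomial generalized equations on simplices: an analogue of Smale's 17th problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of finding a starting point from which the Josephy–Newton method converges quadratically. We consider polynomial variational inequalities of degree $d$ on the simplex of $\mathbb R^n$, without any monotonicity assumption. For Gaussian (Kostlan) data, we prove that a deterministic real-number algorithm finds and certifies such a point with an average number of operations polynomial in $n$ and $d$. This answers the analogue of Smale's 17th problem for these generalized equations, in all dimensions and degrees. The result extends to products of a fixed number of simplices of equal dimension, under a condition on the multidegrees which holds for finite games. The main step shows that solutions of small support exist with overwhelming probability.

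## 1. Introduction

Smale's point estimates [21] allow one to recognize an approximate zero of an analytic map, that is, a point from which Newton's method converges quadratically from the first step. They became the basis of a complexity theory [20]. Its central question, the 17th problem of [22], asks whether an approximate zero of a complex polynomial system can be found in polynomial time on the average. The answer is positive, by the work of Beltrán and Pardo [3], Bürgisser and Cucker [5] and Lairez [14]. Over the reals, Montanari and Subag [17] obtained polynomial-time algorithms that succeed with high probability for slightly underdetermined systems and for square systems of very large degree.

For a generalized equation $0\in f(x)+F(x)$, Newton's method was introduced by Josephy [12]. Adly, Ngai and Nguyen [1] extended Smale's $\alpha$- and $\gamma$-theorems to this setting under metric regularity, and Ferreira and Silva [10] treated the strongly regular case. These results give sufficient conditions for a starting point to be good. They leave open the question that corresponds to the 17th problem: *can a good starting point be found in average polynomial time?*

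We answer this question for

$$0\in f(x)+N_\Delta(x),\tag{1.1}$$

where $f$ is a real polynomial map and $N_\Delta$ is the normal cone mapping of a product $\Delta$ of $p$ unit simplices of $\mathbb R^n$. The Josephy–Newton iteration is

$$0\in f(z_r)+Df(z_r)(z_{r+1}-z_r)+N_\Delta(z_{r+1}).\tag{1.2}$$

Problem (1.1) always has a solution, by Brouwer's theorem. It contains the computation of Nash equilibria, which is PPAD-complete already when $f$ is linear [7].

Our main result is Theorem 4.1. Let $p$ be fixed, and let $f$ have the Kostlan distribution, with maximal degree $d$ in a block of variables. Assume the degree condition (2.2), which is automatic for one simplex. Then a deterministic algorithm finds an approximate solution of (1.1), in Smale's sense, with $(nd)^{O(1)}$ real operations on the average. The 17th problem only asks for a bound polynomial in the number of coefficients. That number is at least $n\binom{n+d-1}{d}$, so our bound is exponentially smaller when $d$ is comparable to $n$.

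We know of no earlier average polynomial bound for nonlinear problems of the form (1.1). For fixed degree and fixed accuracy, a quasi-polynomial worst-case algorithm is given in [4]. The closest earlier result is due to Bárány, Vempala and Vetta [2], from whom we take the idea of examining small supports first. They showed that a Gaussian bimatrix game has an equilibrium with supports of size at most two with probability $1-O(1/\log n)$. This failure probability is too large to pay for an exhaustive search, and they asked for an expected polynomial-time algorithm. See [8] for an answer in the case of win–lose games, for most densities. Gaussian games form a multilinear special case of our theorem.

The main work is to make the failure probability small enough, uniformly in the degree (Theorem 3.1). We show that, with positive probability, $f$ has many points satisfying Kantorovich's conditions, and that they depend on very different coefficients. Even a large perturbation of $f$ cannot destroy them all, and Gaussian concentration then applies. The combination of a second moment estimate with concentration goes back to Frieze [11]. Controlling perturbations by an overlap is an idea of Talagrand, used for instance in [6].

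Section 2 fixes the model and recalls the tools. Section 3 proves the existence of sparse solutions. Section 4 presents the algorithm and bounds its average cost.

## 2. Preliminaries

The integer $p\ge1$ is fixed and $n\ge2$. The letters $c,C$ denote positive constants that depend only on $p$ and may change from line to line. Vectors carry the Euclidean norm, and linear and bilinear maps the induced norms.

Let $I$ be the disjoint union of ordered sets $I_1,\dots,I_p$, each of size $n$. Write $x\in\mathbb R^I$ as $(x^1,\dots,x^p)$ with $x^a\in\mathbb R^{I_a}$, and put

$$\Delta=\Big\{x\in\mathbb R^I_+:\ \sum_{i\in I_a}x_i=1,\ a=1,\dots,p\Big\}.$$

A *support* is a set $S\subset I$ such that each $S_a=S\cap I_a$ is nonempty. Its *size* is $\max_a|S_a|$. We set $i_a=\min S_a$ and $S^\circ=S\setminus\{i_1,\dots,i_p\}$. A point $x\in\Delta$ with support $S=\{i:x_i>0\}$ solves (1.1) if and only if

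$$f_i(x)=\min_{j\in I_a}f_j(x)\qquad\text{for all } a \text{ and all } i\in S_a.\tag{2.1}$$

Let $(d_{ab})$ be a $p\times p$ matrix of nonnegative integers with largest entry $d\ge1$. We assume throughout that

$$d_{a\sigma(a)}=d\quad(a=1,\dots,p)\qquad\text{for some permutation }\sigma.\tag{2.2}$$

Let $\mathcal H_a$ be the space of real polynomials that are homogeneous of degree $d_{ab}$ in $x^b$ for every $b$. The input is $f=(f_i)_{i\in I}$, with $f_i\in\mathcal H_a$ for $i\in I_a$. The choice $d_{ab}\equiv d$ satisfies (2.2). After homogenization, it represents every polynomial map on $\Delta$ of degree at most $d$ in each block.

The *Weyl norm* on $\mathcal H_a$ is the Euclidean norm for which the monomials $m_\alpha(x)=\prod_b(d_{ab}!/\alpha^b!)^{1/2}\,x^\alpha$ are orthonormal. One has

$$q_a(x,y):=\sum_\alpha m_\alpha(x)m_\alpha(y)=\prod_b\langle x^b,y^b\rangle^{d_{ab}},\tag{2.3}$$

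so this norm is invariant under orthogonal changes of variables in each block. For $P=\sum P_\alpha m_\alpha$ we write $|P|=\sum|P_\alpha|m_\alpha$, and we put $\|f\|^2=\sum_i\|f_i\|^2$. Under the *Kostlan distribution*, all the coefficients $f_{i\alpha}$ are independent standard normal variables.

An *operation* is an arithmetic operation or comparison on real numbers, or the reading of one specified coefficient of $f$ in the usual monomial basis.

**Definition 2.1.** A point $z_0\in\Delta$ is an *approximate solution* of (1.1) if, for every $r\ge0$, inclusion (1.2) has exactly one solution $z_{r+1}$ with the same support as $z_0$, and if some solution $\xi$ of (1.1) satisfies

$$\|z_r-\xi\|\le 2^{1-2^r}\|z_0-\xi\|,\qquad r=0,1,\dots\tag{2.4}$$

We use three known results. The first is a form of Kantorovich's theorem [13]; see [1, Theorem 3.4] for a set-valued version.

**Theorem 2.2.** *Let $G$ be a $C^2$ map from a closed ball $\mathbb B[z_0,\varrho]$ of an $m$-dimensional Euclidean affine space to $\mathbb R^m$. Suppose that $\|DG(z_0)^{-1}\|\le\tau$ and $\|D^2G\|\le L$, and put $\beta=\tau\|G(z_0)\|$. If $\beta\tau L\le1/8$ and $2\beta\le\varrho$, then Newton's sequence $(z_r)$ is well defined, stays in $\mathbb B[z_0,2\beta]$, and satisfies (2.4) for a zero $\xi$ of $G$.*

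To obtain the form (2.4) of the error bound, note that $\|DG^{-1}\|\le4\tau/3$ on $\mathbb B[z_0,2\beta]$. Hence $\|z_{r+1}-\xi\|\le\tau L\|z_r-\xi\|^2$, while $\tau L\|z_0-\xi\|\le1/4$.

**Theorem 2.3** (Renegar [18], in a weakened form). *Let $Q$ be a real polynomial in $m\ge1$ variables of degree at most $D$, where $D\ge2$, and let $0<\varepsilon<r$. With $D^{O(m)}\log(3+r/\varepsilon)$ operations, a deterministic algorithm computes a finite set such that each connected component of $\{y:Q(y)=0,\ \|y\|\le r\}$ is at distance at most $\varepsilon$ from some point of this set.*

**Theorem 2.4** (Gaussian concentration [15,16]). *Let $X$ be a standard Gaussian vector.*

(i) *If $\phi$ is $L$-Lipschitz, then $\mathbb P(\phi(X)>\mathbb E\phi(X)+Ly)\le e^{-y^2/2}$ for $y>0$.*

(ii) *If two Borel sets $E,E'$ are at distance at least $r$, then $\mathbb P(X\in E)\,\mathbb P(X\in E')\le e^{-r^2/4}$.*

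## 3. A theorem on sparse solutions

Let $\pi(s)$ be the probability that (1.1) has no solution with support of size at most $s$. This function is nonincreasing, and $\pi(s)=0$ for $s\ge n$.

**Theorem 3.1.** *There are constants $k_0,n_0,c>0$, depending only on $p$, with the following property. If $n\ge n_0$, the degrees satisfy (2.2), and $f$ has the Kostlan distribution, then*

$$\pi(k_0)\le\exp\big(-d(\log n)^3\big),\qquad \pi(\log n)\le\exp\big(-c\,nd\sqrt{\log\log n}\,\big).$$

Since $f$ and $-f$ have the same law, we replace the minimum in (2.1) by a maximum throughout this section. We assume that $n$ is large. All asymptotic estimates are uniform in the degrees. Put $\ell=\sqrt{\log\log n}$. The two inequalities are proved together, and they correspond to the following two cases.

*Case I.* We take $k=k_0$, a large odd constant to be fixed after Lemma 3.2. Every index is called *admissible*.

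*Case II.* We take an odd integer $k$ with $|k-(\log n)/\ell|\le1$. Whenever $i\in I_a$ and $x_i^d\in\mathcal H_a$, the coefficient $b_i$ of $x_i^d$ in $f_i$ is called *frozen*. An index $i$ is *admissible* unless $b_i$ exists and $|b_i|>\sqrt{\ell d}$. Every block contains at least $n/2$ admissible indices, except with probability at most

$$p\,2^ne^{-\ell nd/4}.\tag{3.1}$$

We fix values of the frozen coefficients for which every block has this property. Until the last step of the proof, all probabilities are conditional on these values.

In both cases, let $t$ be the level that a standard normal variable exceeds with probability $k/n$. The usual tail bounds give

$$t^2\sim2\log n,\qquad e^{t^2/2}\le n/(kt).$$

We put $H=2^kdt$ and $\eta=H^{-c_1}$, where $c_1\ge1$ is the constant of Lemma 3.2.

Next we define a probability measure $\nu$ on test points $u\in\mathbb R^I$. Independently for each $a$, choose a uniform $k$-element set $S_a$ of admissible indices in $I_a$. Then choose $y^a$ uniformly in $[1,2]^{S_a}$ and set $u^a=y^a/\|y^a\|$, with zero coordinates outside $S_a$. The point $u$ has support $S$, and

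$$\frac1{2\sqrt k}\le u_i\le\frac2{\sqrt k}\qquad(i\in S).\tag{3.2}$$

By (2.3), the variable $f_j(u)$ is standard normal, unless $j\in S$ and $f_j$ has a frozen coefficient. In that event, its mean $b_ju_j^d$ is at most $2\sqrt{\ell/k}$ in absolute value, and its variance $1-u_j^{2d}$ is at least $1-4/k$.

Let $W=[t+1/t,\ t+1/t+\eta]$, and define

$$B(u)=\{f:\ f_i(u)\in W\text{ for }i\in S,\ \ f_j(u)\le t\text{ for }j\notin S\},$$

$$T(u)=\{j\in I:\ f_j(u)\ge0.9\,t\}.$$

When $f_i(u)\in W$, the standardized value of $f_i(u)$ is at most $t_*$ in absolute value. Here $t_*=t+2/t$ in Case I, and $t_*=(t+2/t+2\sqrt{\ell/k})(1-4/k)^{-1/2}$ in Case II. In both cases $t_*^2=t^2+O(\ell)$. Since $\log t\sim\ell^2/2$, we obtain

$$\frac{2k}{n}\,e^{t_*^2/2}\le t^{-1/2}.\tag{3.3}$$

The proof of Theorem 3.1 needs four lemmas. The first one says that $B(u)$ usually produces a solution which survives perturbation.

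**Lemma 3.2.** *One can choose $c_1$, depending only on $p$ and not on $k$, and events $A(u)\subset B(u)$, jointly Borel in $(u,f)$, such that $\mathbb P(A(u))\ge\frac12\mathbb P(B(u))$ and the following holds. If $f\in A(u)$, and if a polynomial map $h$ with the same degrees satisfies*

$$|h_j|(u)\le\eta\ \ (j\in T(u)),\qquad |h_j|(u)\le t/50\ \ (j\in I),\tag{3.4}$$

*then the problem for $f+h$ has a solution with support $S$.*

**Proof.** In this proof the exponents $C$ depend neither on $k$ nor on $c_1$. All polynomials are restricted to $\mathbb C^S$.

*Step 1: bounds on derivatives.* Consider the polydisc $|\zeta_i-u_i|\le u_i/(pd)$, $i\in S$. Let $\|P\|_u$ be the mean of $|P(\zeta)|$ over the torus on which all these inequalities are equalities. Each $P\in\mathcal H_a$ has total degree at most $pd$, so on the polydisc

$$|P(\zeta)|\le3\,|P|(u)\le3\|P\|.\tag{3.5}$$

Put $\varrho=1/(4pd\sqrt k)$. By (3.2) and Cauchy's formula,

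$$\|DP(x)\|+\|D^2P(x)\|\le H^C\|P\|_u\qquad(x\in\mathbb R^S,\ \|x-u\|\le\varrho).\tag{3.6}$$

Given $B(u)$, we have $|f_j(u)|\le2t$ for all $j$ with probability $1-o(1)$. In Steps 1 and 2 we condition on such values. The polynomials $f_j$ remain independent. Each is the sum of its mean and of a standard Gaussian element $\tilde f_j$ of the subspace defined by the vanishing of the value at $u$ and of the frozen coefficient, if there is one.

The mean has Weyl norm at most $\sqrt{\ell d}+3t$; note that $x_j^d$ vanishes on $\mathbb C^S$ when $j\notin S$. On the torus, $\mathbb E|\tilde f_j(\zeta)|^2\le\sum_\alpha|m_\alpha(\zeta)|^2\le9$. Thus $\mathbb E\|\tilde f_j\|_u\le3$. The seminorm $\|\cdot\|_u$ is $3$-Lipschitz by (3.5). Theorem 2.4(i), with $y=2t$, shows that with probability $1-o(1)$,

$$\|f_j\|_u\le3(\sqrt{\ell d}+3t)+3+6t\le H\qquad\text{for all }j\in I.\tag{3.7}$$

*Step 2: the Jacobian.* Let $M$ be the square matrix with entries $\partial_l(f_i-f_{i_a})(u)$, where $i,l\in S^\circ$ and $a$ is the block of $i$. Split each $S_a\setminus\{i_a\}$ into two halves $S_a^1,S_a^2$ of equal size. Fix $i\in S_a^\iota$, and put $b=\sigma(a)$ and $K=S_b^{3-\iota}$. Then $i\notin K\cup\{i_b\}$.

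Given $\lambda\in\mathbb R^{S^\circ}$, let $w$ be the vector supported in $K\cup\{i_b\}$ with $w_K=\lambda_K$ and $\langle w,u^b\rangle=0$. By (3.2), $\|w\|^2\le5k\|\lambda_K\|^2$. Consider

$$P(x)=\langle w,x^b\rangle\langle u^b,x^b\rangle^{d-1}\prod_{b'\ne b}\langle u^{b'},x^{b'}\rangle^{d_{ab'}}.$$

This polynomial belongs to $\mathcal H_a$, vanishes at $u$, and does not contain $x_i^d$. So it lies in the subspace carrying $\tilde f_i$. Moreover, $\|P\|\le\|w\|$ by orthogonal invariance, and $\sum_l\lambda_l\partial_lP(u)=\|\lambda_K\|^2$. It follows that

$$\operatorname{Var}\Big(\sum_{l\in S^\circ}\lambda_l\,\partial_lf_i(u)\Big)\ge\frac{\|\lambda_K\|^2}{5k}.$$

Hence $M$ has the law of $M_0+(5k)^{-1/2}\Gamma$, where $M_0$ and $\Gamma$ are independent and, after a permutation of the columns, $\Gamma$ is block diagonal with $2p$ independent standard Gaussian square blocks $\Gamma_1,\dots,\Gamma_{2p}$.

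Let $M_s$ be the submatrix formed by the first $s$ block rows and columns. Put $\Sigma_1=M_1$, and for $s\geq 2$ let $\Sigma_s$ be the Schur complement of $M_{s-1}$ in $M_s$. Then $\Sigma_s$ is the sum of $(5k)^{-1/2}\Gamma_s$ and an independent matrix. In particular, it is almost surely invertible.

We use the standard estimate by row distances (compare [19]). A given row of $\Sigma_s$ is within $\theta$ of the span of the other rows with probability at most $\sqrt{5k}\,\theta$. The squared Frobenius norm of $\Sigma_s^{-1}$ is the sum of the inverse squares of these distances. Taking $\theta=1/(100pk^2)$, we get $\|\Sigma_s^{-1}\|\le\sqrt k/\theta$ for all $s$ with probability at least $0.9$. Block inversion gives

$$\|M_s^{-1}\|\le\|M_{s-1}^{-1}\|+\big(1+\|M\|\,\|M_{s-1}^{-1}\|\big)^2\|\Sigma_s^{-1}\|.$$

Under (3.7) we have $\|M\|\le H^C$. So there is $c_0=c_0(p)$ such that (3.7) and $\|M^{-1}\|\le H^{c_0}$ hold together with probability at least $0.9-o(1)$. We define $A(u)$ as the intersection of $B(u)$ with these two events.

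*Step 3: stability.* Let $f\in A(u)$, let $h$ satisfy (3.4), and put $\hat f=f+h$. On the affine space $u+\mathbb R^{S^\circ}$, consider $G=(\hat f_i-\hat f_{i_a})_{i\in S^\circ}$. Since $S\subset T(u)$, estimates (3.5)–(3.7) give

$$\|G(u)\|\le3\eta\sqrt{pk},\qquad\|DG(u)-M\|\le H^C\eta,\qquad\|D^2G\|\le H^C\ \text{ on }\mathbb B[u,\varrho].$$

If $c_1$ is large, Theorem 2.2 yields a zero $x$ of $G$ with $\|x-u\|\le H^C\eta\le\varrho$. Its coordinates in $S$ are positive. For every $j$,

$$|\hat f_j(x)-f_j(u)|\le H^C\eta+3\,|h_j|(u).$$

Increase $c_1$ so that $(H^C+3)\eta<1/(2t)$. Then $\hat f_i(x)>t+1/(2t)$ for $i\in S$, and $\hat f_j(x)<t+1/(2t)$ for $j\in T(u)\setminus S$. For $j\notin T(u)$ we have $\hat f_j(x)<0.96\,t+1/(2t)$.

Finally, divide each $x^b$ by the sum of its coordinates. This multiplies all the values $\hat f_j(x)$, $j\in I_a$, by the same positive number. The resulting point of $\Delta$ is therefore a solution. □

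We now fix

$$c_2=(4p+2)c_1+1,\qquad k_0=\text{the least odd integer}\ge160(c_2+8),$$

and put $\kappa=(k-4)/2$, so that $\kappa\ge c_2$. In what follows, $u$ and $v$ are independent points of law $\nu$, with supports $S$ and $S'$. We write

$$q_a=q_a(u,v),\qquad q=\sum_aq_a,\qquad J=|S\cap S'|.$$

Condition (2.2) gives $0\le q_a\le\langle u^{\sigma(a)},v^{\sigma(a)}\rangle^d$. Together with (3.2) and the definition of $\nu$, this yields

$$q\le(4J/k)^d,\qquad(\nu\otimes\nu)(J=j)\le\binom{pk}{j}\Big(\frac{2k}n\Big)^j.\tag{3.8}$$

**Lemma 3.3.** *Given $S$ and $S'$, the conditional mean of $q\prod_b(1-q_b)^{-\kappa}$ is at most $C^kd^{-c_2}$.*

**Proof.** Put $\vartheta_b=1-\langle u^b,v^b\rangle=\|u^b-v^b\|^2/2$. Then $1-q_a\ge\vartheta_{\sigma(a)}$ and $q_a\le\exp(-d\vartheta_{\sigma(a)})$. Since $e^{-y}(1-e^{-y})^{-c_2}\le Cy^{-c_2}$ for $y>0$, we get

$$q_a\prod_b(1-q_b)^{-\kappa}\le Cd^{-c_2}\prod_b\vartheta_b^{-\kappa}.$$

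The variables $\vartheta_b$ are conditionally independent. Fix $u^b$, and write $v^b=y/\|y\|$ with $y$ uniform in $[1,2]^{S'_b}$. If $\|u^b-v^b\|\le r$, then $y$ lies within $2\sqrt k\,r$ of a fixed line of $\mathbb R^{S'_b}$. The cube has diameter $\sqrt k$, and the unit ball of $\mathbb R^{k-1}$ has volume at most $(C/\sqrt k)^{k-1}$. So this event has probability at most $C^kr^{k-1}$. As $2\kappa=k-4$, integration in $r$ shows that $\vartheta_b^{-\kappa}$ has mean at most $C^k$. □

The next lemma bounds the correlation ratio

$$R(u,v)=\frac{\mathbb P(B(u)\cap B(v))}{\mathbb P(B(u))\,\mathbb P(B(v))}.$$

**Lemma 3.4.** *The following estimates hold.*

(i) *If $q\le1/20$, then $R\le4n^{J/8}$. In Case II, if $J=1$, then $R\le4$.*

(ii) $\displaystyle\iint_{q\le1/20,\ J\ge j}Rq\,d\nu\,d\nu\le C^kd^{-c_2}n^{-3j/4}$ *for $j=1,2$.*

(iii) $\displaystyle\iint_{q>1/20}Rq\,d\nu\,d\nu\le C^k\eta^{-4p}d^{-c_2}t^{-k/160}$.

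**Proof.** The components of $f$ are independent, so $R$ is a product of factors $R_i$, $i\in I$. Let $i\in I_a$.

If $i\notin S\cup S'$, then $f_i(u)$ and $f_i(v)$ are standard normal with correlation $q_a$. The probability $P_2$ that both exceed $t$ is at most $k/n$. By considering their sum, we also get $P_2\le\exp(-t^2/(1+q_a))$. Now

$$R_i=\frac{1-2k/n+P_2}{(1-k/n)^2}\le1+2P_2.$$

The product of these factors is at most $e^{2pk}$, and it is at most $2$ if $q\le1/20$.

If $i$ belongs to exactly one of $S$ and $S'$, then $R_i\le(1-k/n)^{-1}$. The product of these factors is at most $2$.

If $i\in S\cap S'$, let $\rho_i$ be the correlation of $f_i(u)$ and $f_i(v)$. It is nonnegative, because every $m_\alpha(u)m_\alpha(v)$ is. At standardized values $y,z\in[-t_*,t_*]$, the joint density divided by the product of the marginal densities equals

$$(1-\rho_i^2)^{-1/2}\exp\frac{2\rho_iyz-\rho_i^2(y^2+z^2)}{2(1-\rho_i^2)}.$$

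Using $2yz\le y^2+z^2$, we obtain

$$R_i\le(1-\rho_i)^{-1/2}\exp\frac{\rho_it_*^2}{1+\rho_i}.\tag{3.9}$$

We also have the trivial bound

$$R_i\le1/\mathbb P(f_i(v)\in W)\le3\eta^{-1}e^{t_*^2/2}.\tag{3.10}$$

Suppose that $q\le1/20$. Then $\rho_i\le q/(1-4/k)\le1/16$, and (3.9) gives $R_i\le2e^{t_*^2/17}\le n^{1/8}$. Suppose next that we are in Case II and $S\cap S'=\{i\}$. The only monomial of $f_i$ that can be nonzero at both $u$ and $v$ is $x_i^d$, whose coefficient is frozen. So $\rho_i=0$ and $R_i=1$. This proves (i).

By (i), (3.8) and Lemma 3.3, the integral in (ii) is at most

$$C^kd^{-c_2}\sum_{j'\ge j}(2pk^2n^{-7/8})^{j'},$$

which proves (ii).

For (iii), we may assume that all $q_a<1$, since this holds almost everywhere. We claim that $1-\rho_i\ge(1-q_a)/2$ for all but at most four indices $i\in S_a\cap S_a'$. If $f_i$ has no frozen coefficient, then $\rho_i=q_a$. Otherwise write $u_i^d=\sin\theta$ and $v_i^d=\sin\theta'$, with $\theta,\theta'\in[0,\pi/4]$. Then

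$$1-\rho_i=\frac{\cos(\theta-\theta')-q_a}{\cos\theta\cos\theta'}\ge1-q_a-(u_i^d-v_i^d)^2.$$

The claim follows because, summing over these indices,

$$\sum_i(u_i^d-v_i^d)^2\le\sum_\alpha\big(m_\alpha(u)-m_\alpha(v)\big)^2=2(1-q_a).$$

In each block, apply (3.10) to four common indices, including all the exceptional ones. If there are fewer than four common indices, apply it to all of them. Apply (3.9) to the remaining ones, of which there are at most $k-4=2\kappa$. This gives

$$R\le C^k\eta^{-4p}e^{Jt_*^2/2}\prod_a(1-q_a)^{-\kappa}.$$

By (3.8), the condition $q>1/20$ forces $J>k/80$. Lemma 3.3 therefore bounds the integral in (iii) by

$$C^k\eta^{-4p}d^{-c_2}\sum_{j>k/80}\binom{pk}j\Big(\frac{2k}ne^{t_*^2/2}\Big)^j.$$

By (3.3), the last sum is at most $2^{pk}t^{-k/160}$. □

For Case II we also need the random quantity

$$Y(u,v)=\sum_{j\in T(u)\cap T(v)}\operatorname{Cov}\big(f_j(u),f_j(v)\big).$$

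Each covariance is a deterministic number in $[0,q]$. Only the range of summation depends on $f$.

**Lemma 3.5.** *In Case II, the conditional mean of $Y(u,v)$ given $B(u)\cap B(v)$ is at most $n^{1/5}q$. If $J=1$, it is at most $n^{-1/2}q$.*

**Proof.** An index $j\notin S\cup S'$ lies in $T(u)$ with conditional probability at most $2e^{-0.81t^2/2}=n^{-0.81+o(1)}$. There are at most $2pk$ other indices. This proves the first assertion.

Let $J=1$, so that $q\le4/k=o(1)$. The common index has covariance zero, as seen in Lemma 3.4. An index $j\notin S\cup S'$ lies in $T(u)\cap T(v)$ with conditional probability at most

$$2\exp\big(-0.81t^2/(1+q)\big)=n^{-1.62+o(1)}.$$

Finally, let $j\in S\setminus S'$. Given any value $f_j(u)\in W$, the variable $f_j(v)$ is Gaussian with mean at most $2qt_*=o(t)$ and variance at most $1$. Conditioning further on $f_j(v)\le t$ increases probabilities by a factor at most $2$. Thus $j\in T(v)$ with conditional probability at most $n^{-0.81+o(1)}$. The indices of $S'\setminus S$ are treated symmetrically. Summing over $j$ completes the proof. □

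**Proof of Theorem 3.1.** Consider the random measure

$$\mu(du)=\frac{\mathbf 1_{A(u)}(f)}{\mathbb P(A(u))}\,\nu(du).$$

Let $Z$ be its total mass, and put $V_1=\iint q\,d\mu\,d\mu$ and $V_2=\iint Y\,d\mu\,d\mu$. Define

$$V=\eta^{-2}V_1\ \text{ in Case I},\qquad V=t^{-2}V_1+\eta^{-2}V_2\ \text{ in Case II}.$$

By Lemma 3.2, when bounding the mean of a double integral we may replace the events $A$ by the events $B$ at the cost of a factor $4$.

*Step 1: moments.* The choice of $c_2$ gives $\eta^{-4p-2}d^{-c_2}\le(2^kt)^{c_2}/d$. In both cases $C^kt^{c_2}=n^{o(1)}$. Lemma 3.4 thus yields

$$\eta^{-2}\iint_{q\le1/20,\ J\ge j}Rq\,d\nu\,d\nu\le\frac{n^{-3j/4+o(1)}}d\qquad(j=1,2),\tag{3.11}$$

$$\eta^{-2}\iint_{q>1/20}Rq\,d\nu\,d\nu\le\frac{C^kt^{c_2-k/160}}d.\tag{3.12}$$

In Case I, the right side of (3.12) is at most $Ct^{-8}/d$. In Case II it is at most $n^{-2}/d$, because $k\log t\sim(\ell/2)\log n$.

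We have $\mathbb EZ=1$. The pairs with $J=0$ contribute at most $4$ to $\iint R\,d\nu\,d\nu$. By Lemma 3.4(i) and (3.8), those with $J\ge1$ and $q\le1/20$ contribute $o(1)$. So do those with $q>1/20$, by (3.12). Hence $\mathbb EZ^2\le20$, and the Paley–Zygmund inequality gives

$$\mathbb P(Z\ge1/2)\ge1/80.\tag{3.13}$$

The pairs with $J=0$ do not contribute to $V$. In Case I, (3.11) and (3.12) give

$$\mathbb EV\le\frac{C}{d(\log n)^4}.\tag{3.14}$$

In Case II, we combine (3.11) and (3.12) with Lemma 3.5. The pairs with $J\ge2$ contribute at most $n^{1/5-3/2+o(1)}/d$ to $\mathbb EV$. The pairs with $J=1$ contribute at most $n^{-1/2-3/4+o(1)}/d$ to $\eta^{-2}\mathbb EV_2$. By Lemma 3.4(i) and (3.8), they contribute at most

$$\frac{16}{t^2}\Big(\frac4k\Big)^d\frac{2pk^2}n\le\frac{Ck}{t^2nd}$$

to $t^{-2}\mathbb EV_1$. Therefore, in Case II,

$$\mathbb EV\le\frac C{\ell nd}.\tag{3.15}$$

*Step 2: arbitrary perturbations.* Fix $f$, and let $h$ be any perturbation whose frozen coefficients are zero. Put

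$$\phi_1(u)=\max_j|h_j|(u),\qquad\phi_2(u)=\sum_{j\in T(u)}|h_j|(u).$$

With $\bar h_{a\alpha}=(\sum_{j\in I_a}h_{j\alpha}^2)^{1/2}$, we have $\phi_1(u)\le\sum_{a,\alpha}\bar h_{a\alpha}m_\alpha(u)$. The Cauchy–Schwarz inequality and (2.3) give

$$\int\phi_1\,d\mu\le\|h\|\Big(\sum_{a,\alpha}\Big(\int m_\alpha\,d\mu\Big)^2\Big)^{1/2}=\|h\|\sqrt{V_1}.$$

In the same way, summing over the pairs $(j,\alpha)$ that are not frozen,

$$\int\phi_2\,d\mu=\sum_{j,\alpha}|h_{j\alpha}|\int\mathbf 1_{\{j\in T(u)\}}m_\alpha(u)\,\mu(du)\le\|h\|\sqrt{V_2}.$$

Let $\phi=\phi_1/\eta$ in Case I, and $\phi=50\phi_1/t+\phi_2/\eta$ in Case II. Then $\int\phi\,d\mu\le51\|h\|\sqrt V$.

Suppose that $Z\ge1/2$ and $102\|h\|\sqrt V<1$. Then $\int\phi\,d\mu<Z$, so there is a point $u$ with $f\in A(u)$ and $\phi(u)<1$. At this point (3.4) holds. By Lemma 3.2, the problem for $f+h$ has a solution with support of size $k$.

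*Step 3: concentration.* Let $E=\{Z\ge1/2,\ V\le160\,\mathbb EV\}$. By (3.13) and Markov's inequality, $\mathbb P(E)\ge1/160$. Let $E'$ be the set of inputs having no solution with support of size at most $k$. It is semialgebraic, hence Borel.

By Step 2, the distance between $E$ and $E'$, in the space of coefficients that are not frozen, is at least $c/\sqrt{\mathbb EV}$. Theorem 2.4(ii) gives

$$\mathbb P(E')\le160\exp(-c/\mathbb EV).$$

In Case I, (3.14) yields the first inequality of the theorem for large $n$. In Case II, (3.15) gives $\mathbb P(E')\le160e^{-c\ell nd}$, uniformly in the frozen values under consideration. Averaging over these values and adding (3.1) proves the second inequality. □

**Remark 3.6.** It matters that $\ell$ tends to infinity. In Section 4, the second estimate must compensate for a search whose cost is bounded by $e^{Cnd}$. A failure probability $e^{-cnd}$ with a small constant $c$ would not suffice when $d$ is bounded.

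## 4. A complexity theorem of Smale's type

**Theorem 4.1.** *Fix $p\ge1$. There are a constant $C=C(p)$ and a deterministic algorithm with the following properties, for all $n\ge2$ and all degrees satisfying (2.2).*

(i) *Whenever the algorithm stops, its output is an approximate solution of (1.1).*

(ii) *If $f$ has the Kostlan distribution, the algorithm stops almost surely, and its average number of operations is at most $(nd)^C$.*

We first describe the stopping test. Let $S$ be a support and $m=|S^\circ|$. Denote by $\Delta_S$ the closed face of $\Delta$ on which the coordinates outside $S$ vanish, and by $\mathcal A_S$ its affine hull, of dimension $m$. Put

$$g_i=f_i-f_{i_a}\quad(i\in I_a),\qquad G_S=(g_i)_{i\in S^\circ}:\mathcal A_S\to\mathbb R^m.$$

Let $\Lambda_S$ be the sum of the absolute values of all coefficients of the restrictions $g_i|_{\mathbb R^S}$, $i\in I$, in the usual monomial basis. Set $L_S=1+(pd)^2\Lambda_S$. The first and second derivatives of $g|_{\mathbb R^S}$ have norm at most $L_S$ on $\Delta_S$.

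For $0<\delta<1/2$, a point $x\in\mathcal A_S$ *passes the test at level $\delta$* if

$$x_i\ge\delta\ \ (i\in S),\qquad g_j(x)\ge\delta\ \ (j\notin S),\qquad\|DG_S(x)^{-1}\|\le\frac1\delta,\qquad\|G_S(x)\|\le\frac{\delta^2}{8L_S}.\tag{4.1}$$

When $m=0$, the conditions involving $G_S$ are void.

**Lemma 4.2.** *A point that passes the test is an approximate solution of (1.1).*

**Proof.** All points of the ball of $\mathcal A_S$ with center $x$ and radius $\delta/(4L_S)$ lie in $\Delta$ and have support $S$. Theorem 2.2 applies to $G_S$ on this ball, with $\tau=1/\delta$ and $\beta\le\delta/(8L_S)$. Let $(z_r)$ be the resulting Newton sequence and $\xi$ its limit. The quantity

$$g_j(z_r)+Dg_j(z_r)(z_{r+1}-z_r)$$

vanishes for $j\in S$. For $j\notin S$ it is at least $\delta-\delta/4-\delta/2>0$. By (2.1), applied to the linearized map, $z_{r+1}$ satisfies (1.2). It is the only solution with support $S$, because $DG_S(z_r)$ is invertible. Passing to the limit shows that $\xi$ solves (1.1). □

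Call $f$ *$\delta$-regular* if, for every support $S$, one has $L_S\le1/\delta$ and every zero $\xi\in\Delta_S$ of $G_S$ satisfies

$$\xi_i\ge2\delta\ \ (i\in S),\qquad|g_j(\xi)|\ge2\delta\ \ (j\notin S),\qquad\|DG_S(\xi)^{-1}\|\le\frac1{2\delta}.\tag{4.2}$$

**Lemma 4.3.** *There is $c_3=c_3(p)$ such that a Kostlan map fails to be $\delta$-regular with probability at most $2^{c_3n^2d}\,\delta$.*

**Proof.** The polynomial $\omega_a=\prod_b(\sum_{l\in I_b}x_l)^{d_{ab}}$ equals $1$ on the affine hull of $\Delta$. By (2.3), its Weyl norm is at most $\Theta=n^{pd/2}$. For $i\in I_a$, write $f_i=f_i'+\lambda_i\omega_a$ with $f_i'\perp\omega_a$. The variables $\lambda_i$ are independent of each other and of $f'$, and their densities are bounded by $\Theta$.

Fix $S$, and condition on $f'$ and on $\lambda_{i_1},\dots,\lambda_{i_p}$. On $\mathcal A_S$, each $g_i$ with $i\notin\{i_1,\dots,i_p\}$ is now a fixed function plus $\lambda_i$. In particular $DG_S$ is fixed, and so is

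$$L'=\max\Big\{1,\ \max_{\Delta_S}\|DG_S\|\Big\}\le L_S.$$

Let $E$ be the set of points of $\Delta_S$ at which (4.2) fails. This set does not depend on $(\lambda_i)_{i\in S^\circ}$. By the area formula [9], the probability with respect to these variables that $G_S$ has a zero in $E$ is at most

$$\Theta^m\int_E|\det DG_S|.$$

For $m=0$ we use counting measure, and the determinant is $1$.

The volume of $\Delta_S$ is at most $2^p$. The first condition of (4.2) fails on a fraction at most $2pn^2\delta$ of this volume. On average over $(\lambda_j)_{j\notin S}$, the second fails on a fraction at most $4pn\Theta\delta$. Where the third fails, $|\det DG_S|\le2\delta(L')^{m-1}$, and everywhere $|\det DG_S|\le(L')^m$.

Adding $\mathbb P(L_S>1/\delta)\le\delta\,\mathbb EL_S$, we find that the failure probability for $S$ is at most

$$Cn^2\,\Theta^{m+1}\,\mathbb E\big[L_S^{m+1}\big]\,\delta.$$

Now $L_S-1$ is a sum of at most $2^{Cnd}$ absolute values of centered Gaussian variables, each of standard deviation at most $2^{Cnd}$. Since $m+1\le pn$, Minkowski's inequality gives $\mathbb E[L_S^{m+1}]\le2^{Cn^2d}$. It remains to sum over at most $2^{pn}$ supports. □

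**Algorithm.** For $s=1,2,\dots$, put $\delta_s=2^{-sn^2d}$ and perform the following *round*. For each support $S$ of size at most $s$:

1. Use $(x_i)_{i\in S^\circ}$ as coordinates on $\mathcal A_S$. Apply Theorem 2.3 to $Q=\|G_S\|^2$, with $r=p+1$ and $\varepsilon=\delta_s^4/(8n)$. If $m=0$, take the single point of $\mathcal A_S$.
2. If one of the points obtained passes the test at level $\delta_s$, output it and stop.

**Proof of Theorem 4.1.** Assertion (i) is Lemma 4.2.

Suppose that $f$ is $\delta_s$-regular and that (1.1) has a solution $\xi$ whose support $S$ has size at most $s$. By (4.2), $\xi$ is an isolated zero of $G_S$, and $g_j(\xi)\ge2\delta_s$ for $j\notin S$. Step 1 therefore produces a point $x\in\mathcal A_S$ with

$$\|x-\xi\|\le\sqrt n\,\varepsilon\le\delta_s^2/(8L_S^2).$$

This point lies in $\Delta_S$. By (4.2) and the derivative bound $L_S$, it satisfies (4.1). Hence Lemma 4.3 gives

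$$\mathbb P(\text{round }s+1\text{ is reached})\le\pi(s)+2^{(c_3-s)n^2d}.\tag{4.3}$$

We next bound the cost $T_s$ of round $s$. The restriction of each $f_i$ to $\mathbb R^S$ has at most $(d+1)^m$ monomials, and only their coefficients are read. The polynomial $Q$ has $m$ variables and degree at most $2pd$. The third condition of (4.1) states that a quadratic form is positive semidefinite, which is checked by Gaussian elimination. So one support costs at most $(nds)^C(2d)^{Cm}$ operations, including all the tests.

Since $m\le p\min\{s,n\}$, and there are at most $\min\{(n+1)^{ps},2^{pn}\}$ supports, we have the deterministic bound

$$T_s\le(nds)^C\min\big\{(2nd)^{Cs},\ (2d)^{Cn}\big\}.\tag{4.4}$$

Choose a large integer constant $s_0\ge\max\{k_0,n_0\}$. The first $s_0$ rounds cost at most $(nd)^C$. By (4.3), the average cost of all later rounds is at most

$$\sum_{s\ge s_0}T_{s+1}\,2^{(c_3-s)n^2d}+\sum_{s_0\le s<n}T_{s+1}\,\pi(s).$$

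By (4.4), $T_{s+1}\le s^Ce^{Cnd}$ with $C$ independent of $s_0$. So the first sum is bounded by a constant once $s_0$ is large enough.

The second sum is empty unless $n>n_0$, in which case Theorem 3.1 applies. For $s<\log n$, estimate (4.4) gives $T_{s+1}\le\exp(Cd(\log n)^2)$. For $s<n$ it gives $T_{s+1}\le e^{Cnd}$. The second sum is therefore at most

$$(\log n)\exp\big(Cd(\log n)^2-d(\log n)^3\big)+n\exp\big(Cnd-c\,nd\sqrt{\log\log n}\,\big).$$

Take $s_0$ so large that, for $n>s_0$, each negative term in these exponents is at least twice the corresponding positive term in absolute value. The expression is then bounded independently of $n$ and $d$.

The average cost is thus at most $(nd)^C$. In particular, the algorithm stops almost surely. □

**Remark 4.4.** Starting from the output, each step of (1.2) consists of one linear system on the face found by the algorithm. By (2.4), a point within distance $\varepsilon\in(0,1)$ of an exact solution is obtained with $(nd)^{C}\log\log(4/\varepsilon)$ operations on the average. No regularity modulus has to be supplied, since the test (4.1) verifies the regularity that is needed.

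**Remark 4.5.** Let $p\ge2$, with $d_{aa}=0$ and $d_{ab}=1$ for $a\ne b$. Then (2.2) holds, and (1.1) describes the Nash equilibria of a game with $p$ players, $n$ strategies each, and independent standard Gaussian costs. For fixed $p$, Theorem 4.1 gives an approximate solution in expected polynomial time. For $p=2$ the map $f$ is linear, so one step of (1.2) gives an exact equilibrium. This is the Gaussian case of the question in [2], in the real-number model.

## 5. Concluding remarks

For Kostlan variational inequalities on a simplex, and on a fixed number of simplices under (2.2), the local theory of the Josephy–Newton method can be completed by a global algorithm. Its average cost is polynomial in both the dimension and the degree. The constraints are what makes this possible, since they create solutions on faces of small dimension. For the same reason, the argument does not apply to unconstrained real systems.

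The exponent given by our proof is large and grows with $p$, and we make no claim of practical efficiency. It would be interesting to determine its best value. We have not treated a growing number of simplices, which would include box constraints, nor complementarity problems on the orthant.
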